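# A Short Analysis of Randomized Concurrent Disjoint Set Union

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jayanti and Tarjan gave a wait-free algorithm for disjoint set union based on randomized linking and two-try splitting. Assuming that the random node order is independent of the linearization order of the unions, they showed that $m$ operations by $p$ processes on $n$ elements take $O\left(m\left(\alpha\left(n,\frac{m}{np}\right)+\log\left(\frac{np}{m}+1\right)\right)\right)$ expected work. We give a short, self-contained proof of this theorem under the same assumption. It uses no potential function, no node levels, and no case distinction on the parameters. The same method gives their high-probability bound of $O(\log n)$ steps per operation and their work bound for one-try splitting. We also shorten the proof that the two-try bound is tight for $m\ge\max\{n/2,p\}$; like the original, that proof uses the sequential lower bound of Fredman and Saks.

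## 1 Introduction

In the *disjoint set union problem*, a partition of $n$ elements is coarsened by a sequence of unions, and queries ask whether two elements are in the same part. Compressed trees solve the sequential problem in inverse-Ackermann amortized time, whether roots are linked by size, by rank [Tar75, TvL84], or according to a random order [GKLT14].

Anderson and Woll [AW91] began the study of wait-free solutions, in which $p$ asynchronous processes share the trees. Jayanti and Tarjan [JT16] combined randomized linking with a compaction rule called *two-try splitting*. Under the independence assumption $(*)$ stated in Section 3, they proved that the expected total work of $m$ operations is

$$O\left(m\left(\alpha\left(n,\frac{m}{np}\right)+\log\left(\frac{np}{m}+1\right)\right)\right).$$

This is Theorem 5.1 of [JT16], and it is the theorem we reprove. Later papers [JTB19, JT21] obtain the same bound for other linking rules.

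The original proof extends the sequential analysis of Goel et al. [GKLT14]. It gives each node a changing level, index, and count, and imports six properties of these quantities. It then distributes potential among the processes and maintains an invariant through every step of a find. The case $m<np$ needs further arguments for three classes of nodes.

Two changes make this machinery unnecessary.

First, we measure a node by its height in the final forest of links. Heights increase strictly along pointers, so there are no ties to handle. One application of Markov's inequality shows that the expected number of nodes of height at least $k$ decays exponentially in $k$.

Second, we use a deliberately wasteful charging scheme. Each node above a cutoff height gets a fixed set of *milestones*, which are entries of the Ackermann table. An operation cannot pass $\alpha+1$ consecutive such nodes unless the pointer of one of them crosses a milestone at some time during the operation. We therefore charge each crossing $O(\alpha)$ for every operation in progress, without tracking the order of events. Raising the cutoff by $O(\log\alpha)$ recovers the wasted factors of $\alpha$.

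Several ingredients are borrowed. Listing the possible ancestors of a node independently of the random order is an idea of Goel et al. Find sequences, the reason the second try helps, and the plan of charging only high nodes a factor of $p$ come from [JT16]. Separating nodes by height also appears in [BGK+]. Our use of Ackermann's recurrence is the classical one [Tar75, TvL84], and milestones resemble the thresholds counted by the sequential potential function of Huang et al. [HLNP23, Section 6]. The upper-bound proofs below assume no result from these papers.

Section 2 describes the algorithm. Section 3 bounds the heights. Section 4 proves the work bound and then its tightness. Section 5 treats one-try splitting, and Section 6 concludes.

## 2 Concurrent Set Union using Compressed Trees

There are $n\ge2$ nodes, with a total order $<$ chosen uniformly at random. Each node $x$ has a shared field $x.parent$, initially $x$. The atomic instruction CAS$(f,v,w)$ succeeds if field $f$ holds $v$, and then writes $w$ into it. Otherwise it fails and has no effect. Each of $p$ processes runs one operation at a time, and their steps interleave. The *work* is the total number of steps in all $m$ operations.

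Here is the algorithm of [JT16]. The two reads in line 4 are separate steps.

```
Find(x):
1   u ← x
2   loop
3       do twice
4           v ← u.parent;  w ← v.parent
5           if v = w then return v
6           CAS(u.parent, v, w)
7       u ← v

SameSet(x, y):
    loop
        x ← Find(x);  y ← Find(y)
        if x = y then return true
        if x.parent = x then return false

Unite(x, y):
    loop
        x ← Find(x);  y ← Find(y)
        if x = y then return
        u ← min(x, y);  v ← max(x, y)
        if CAS(u.parent, u, v) then return
```

An execution of lines 4–6 is a *try*. An iteration of the loop in SameSet or Unite is a *round*. A successful CAS in Unite is a *link* of $u$ to $v$. A Unite is linearized at its link, or at its last test $x=y$ if it does no link.

The links form the *union forest*. The words *root*, *tree*, and *ancestor* always refer to this forest, and every node is an ancestor of itself. The *height* of a node is its greatest distance from a descendant at the end of the execution.

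**Lemma 2.1.** *A node $x$ has $x.parent=x$ exactly as long as it is a root. Every change to a parent field replaces its value by a proper ancestor of that value. A link makes the root of one argument's tree a child of a larger node, which is an ancestor of the other argument and lies in a different tree.*

*Proof.* Use induction on the steps. So far, every value read from a field $x.parent$ is an ancestor of $x$, so every Find returns an ancestor of its input. A link attaches a root to a larger node. A root is the largest node of its tree, so the larger node lies in another tree.

A successful CAS in line 6 replaces $v$ by a node $w\ne v$ read from $v.parent$, which is a proper ancestor of $v$. This cannot happen at a root $u$: we would have $v=u$, and the read of $w$ would show that $u$ had already been linked. ∎

In particular, a parent field never regains an old value. Hence:

$$\text{after line 6, whether or not the CAS succeeds, } u.parent \text{ is a proper ancestor of } v. \tag{1}$$

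Each argument of an operation is handled by a chain of Finds, each starting where the previous one ended. The *find sequence* of the argument lists, in order and without repetition, the values of $u$ in these Finds and the nodes they return. Each node in it is a proper ancestor of the preceding one.

**Lemma 2.2.** *The number of steps of an operation is at most a constant times the total length of its two find sequences.*

*Proof.* By (1), applied to the first try, every execution of line 7 extends a find sequence. After every round but the last, one of the two nodes just returned is a non-root, so the next round extends a find sequence. Each round and each iteration of the loop in Find accounts for $O(1)$ steps. ∎

As in [JT16], Ackermann's function is given by $A_0(j)=j+1$ and, for $k\ge1$,

$$A_k(0)=A_{k-1}(1),\qquad A_k(j)=A_{k-1}(A_k(j-1))\quad(j\ge1).$$

It is increasing in both $k$ and $j$. For real $d\ge0$, let $\alpha(n,d)=\min\{k\ge1: A_k(\lfloor d\rfloor)>n\}$. We write $\lg$ for $\log_2$.

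## 3 Analysis of Linking

We adopt the assumption of [JT16]:

$(*)$ The sequence of Unites, listed with their arguments in linearization order, is independent of the random node order.

A *record* of a list of nodes is an entry larger than all earlier entries.

**Lemma 3.1.** *For each node $x$ there is a list $\sigma(x)$ of all $n$ nodes, determined by the sequence of Unites alone, in which every ancestor of $x$ is a record.*

*Proof.* A Unite links exactly when its arguments are in different trees at its linearization point. Thus the sequence of Unites determines the node sets of the trees after each link.

We keep $\sigma(x)$ a list of the nodes in the tree of $x$, starting with $\sigma(x)=(x)$. When Unite$(a,b)$ links, append the old $\sigma(b)$ to the list of each node in the tree of $a$, and the old $\sigma(a)$ to the list of each node in the tree of $b$. Old records remain records.

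By symmetry, suppose the root of the tree of $a$ becomes a child. Only nodes of that tree gain ancestors. By Lemma 2.1, their new ancestors are ancestors of $b$, hence records of the old $\sigma(b)$, and exceed every node in the tree of $a$. They are therefore records of the new lists.

After the last link, append the missing nodes to each list in a fixed order. ∎

Let $N_k$ be the number of nodes of height at least $k$.

**Lemma 3.2.** *Under $(*)$, $\mathrm E[N_k]\le 2n\,2^{-k/2}$ for every integer $k\ge0$.*

*Proof.* Condition on the sequence of Unites. This fixes the lists and leaves the node order uniform. Let $t=\lfloor n2^{-k/2}\rfloor$. Call a node *small* if it is not among the $t$ largest, and let $R(x)$ be the number of small records of $\sigma(x)$.

The $i$th largest node is a record exactly when it comes first among the $i$ largest. These events are independent and have probabilities $1/i$ [Rén62], because a uniform permutation can be built by inserting its entries in decreasing order, each at a uniformly random position. Hence

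$$\mathrm E\left[2^{R(x)}\right]=\prod_{i=t+1}^{n}\left(1+\frac1i\right)=\frac{n+1}{t+1}\le 2\cdot2^{k/2}.$$

By Markov's inequality, $\Pr[R(x)\ge k+1]\le2^{-k/2}$.

A small node $y$ of height at least $k$ has a descendant $x$ at distance exactly $k$. All $k+1$ nodes on the path from $x$ to $y$ are small, so $R(x)\ge k+1$ by Lemma 3.1. Different nodes $y$ give different nodes $x$. Thus $\mathrm E[N_k]\le t+n2^{-k/2}$. ∎

**Corollary 3.3.** *Under $(*)$, for every constant $c>0$, with probability at least $1-n^{-c}$ every operation takes $O(\log n)$ steps.*

*Proof.* For $k=\lceil2(c+1)\lg n\rceil+2$, we have $\Pr[N_k\ge1]\le n^{-c}$. If $N_k=0$, every find sequence has at most $k$ nodes. Apply Lemma 2.2. ∎

## 4 Analysis of Splitting

The three lemmas of this section hold for every node order and every schedule. Given an operation, let $P(x)$ be the set of values held by $x.parent$ at any time during that operation, no matter which process wrote them.

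**Lemma 4.1.** *If $v$ immediately follows $u$ in a find sequence of the operation, then $v\in P(u)$ and $P(u)\cap P(v)\ne\emptyset$.*

*Proof.* The operation read $v$ from $u.parent$, so $v\in P(u)$. If it then returned $v$ in line 5, it also read $v$ from $v.parent$, and $v$ lies in both sets.

Otherwise it read $v$ in a second try and moved to $v$ in line 7. By (1) for the first try, $v\neq u$, and $u.parent$ acquired the value $v$ during the operation. By (1) for the second try, it also lost this value during the operation. So some process executed a successful CAS$(u.parent,v,w)$ in line 6. That process read $v$ from $u.parent$, then read $w$ from $v.parent$, and then did the CAS. All three steps occurred while $u.parent$ held $v$, and hence during our operation. Thus $w\in P(u)\cap P(v)$. ∎

Fix a real $d\ge0$ and an integer $h\ge0$, and write $\alpha=\alpha(n,d)$. A node $x$ is *high* if its height is at least $h$. Its *rank* $r(x)$ is then its height minus $h$, and its *milestones* are the numbers

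$$A_k(j)\qquad\text{for integers }0\le k\le\alpha\text{ and }0\le j\le r(x)+d .$$

A *crossing* at a high node $x$ is a change of $x.parent$, possibly a link, that takes the rank of $x.parent$ from below some milestone of $x$ to at least that milestone. A node is *quiet* for an operation if it is high and has no crossing during the operation. So if $x$ is quiet and one node of $P(x)$ has rank below a given milestone of $x$, then all nodes of $P(x)$ do.

**Lemma 4.2.** *If $\alpha+1$ consecutive nodes of a find sequence are quiet, the last of them ends the sequence.*

*Proof.* Call the nodes $u_\alpha,u_{\alpha-1},\dots,u_0$, in order of appearance. Put $j_\alpha=\lfloor d\rfloor$ and $j_k=r(u_k)$ for $k<\alpha$. We show by downward induction on $k$ that

$$\text{every node of }P(u_k)\text{ has rank less than }A_k(j_k).\tag{2}$$

This holds for $k=\alpha$, since $A_\alpha(\lfloor d\rfloor)>n$.

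Suppose it holds for some $k\ge1$. Write $u=u_k$ and $v=u_{k-1}$, and choose $w\in P(u)\cap P(v)$ by Lemma 4.1. Let $j\ge0$ be least such that $r(v)<A_k(j)$. Since $v\in P(u)$, (2) gives $j\le j_k$, so $A_k(j)$ is a milestone of $u$. Since $u$ is quiet and $v,w\in P(u)$, we get the first inequality in

$$r(w)<A_k(j)\le A_{k-1}(r(v)).$$

The second follows from Ackermann's recurrence: if $j\ge1$ then $A_k(j-1)\le r(v)$ by the choice of $j$, and if $j=0$ we use $r(v)\ge r(u)+1\ge1$. Now $A_{k-1}(r(v))$ is a milestone of the quiet node $v$, and $w\in P(v)$. This gives (2) for $k-1$.

For $k=0$, (2) says that every node of $P(u_0)$ has rank at most $r(u_0)$. Thus $P(u_0)=\{u_0\}$, and no node follows $u_0$. ∎

**Lemma 4.3.** *An execution with $C$ crossings does $O(m(h+\alpha)+\alpha pC)$ work.*

*Proof.* Suppose $c$ crossings occur during an operation. Each of its find sequences consists of at most $h$ nodes that are not high, followed by high nodes. At most $c$ of the high nodes are not quiet. They separate the quiet ones into at most $c+1$ runs, each of length at most $\alpha+1$ by Lemma 4.2. By Lemma 2.2, the operation takes $O(h+\alpha+\alpha c)$ steps. Each crossing occurs during at most $p$ operations, so the values of $c$ sum to at most $pC$. ∎

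**Theorem 4.4** (Jayanti and Tarjan). *Under $(*)$, the expected work with two-try splitting is*

$$O\left(m\left(\alpha\left(n,\frac m{np}\right)+\log\left(\frac{np}m+1\right)\right)\right).$$

*Proof.* A high node $x$ has at most $(\alpha+1)(d+1)(r(x)+1)$ milestones, and its pointer crosses each at most once. The sum of $r(x)+1$ over all high nodes is $\sum_{k\ge h}N_k$. By Lemma 3.2,

$$\mathrm E[C]=O\left(\alpha(d+1)\,n\,2^{-h/2}\right).\tag{3}$$

Take $d=m/(np)$ and $h=\lceil2\lg(\alpha\cdot(1+1/d))\rceil$. Then $\mathrm E[C]=O(nd)=O(m/p)$, and $h=O(\alpha+\log(np/m+1))$. Apply Lemma 4.3. ∎

This completes the proof of the main theorem.

To show tightness we need one outside result, the bound of Fredman and Saks [FS89] in the randomized form also used in [JT16]: *for $M\ge N\ge 2$ and any sequential, possibly randomized, set union algorithm with $O(\log N)$-bit memory words, some sequence of $M$ finds and fewer than $N$ unions on $N$ elements takes expected time $\Omega(M\alpha(N,M/N))$.*

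The lockstep schedule below is that of [JT16]. We replace their binomial-tree construction by a chain of unions.

**Theorem 4.5** (Jayanti and Tarjan). *If $m\ge\max\{n/2,p\}$, there are $m$ operations and a schedule satisfying $(*)$ whose expected work is within a constant factor of the bound in Theorem 4.4.*

*Proof.* Let $d=m/(np)$. It suffices to obtain each of the two terms separately, using at most $m$ operations. We can then pad to exactly $m$ operations. The work is at least $m$, so we may assume that the term in question exceeds a large constant.

Processes run an operation *in lockstep* if they execute each instruction in turn, in a fixed order, and all finish before the next operation starts. They read the same values, and only the first process's CAS succeeds. A process that fails to link does one extra round, which changes nothing. Thus the pointers evolve as they would for a lone process, and every process does at least a lone process's work. For a fixed operation sequence the linearization order of the Unites is fixed, so $(*)$ holds.

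*The logarithmic term.* Let $s=\lfloor np/(4m)\rfloor$. We may assume $s\ge2$, which implies $p\ge4$. Form $\lfloor m/p\rfloor$ disjoint groups of $s$ nodes. In each group $x_1,\dots,x_s$, one process does

$$\text{Unite}(x_1,x_2),\ \text{Unite}(x_2,x_3),\ \dots,\ \text{Unite}(x_{s-1},x_s).$$

This uses at most $n/4\le m/2$ operations in all. Every Find starts at a root or a child of a root, so no splitting occurs. The pointer path from $x_1$ therefore consists of the records of $x_1,\dots,x_s$, whose expected number is $\sum_{i\le s}1/i\ge\ln s$. For each group, let $\lfloor p/2\rfloor$ processes run SameSet$(x_1,x_1)$ in lockstep. This adds at most $m/2$ operations and $\Omega(m\log s)$ expected work.

*The inverse-Ackermann term.* We may assume $n\ge8$. Put

$$N=\lfloor n/4\rfloor,\qquad q=\min\{p,\lfloor m/(2N)\rfloor\},\qquad M=\lfloor m/(2q)\rfloor.$$

Then $M\ge N$ and $M/N=O(d+1)$. Apply the Fredman–Saks bound to the one-process algorithm on $N$ nodes, implementing a find of $x$ by SameSet$(x,x)$, which computes the root. Running the resulting sequence on $q$ processes in lockstep uses at most $2qM\le m$ operations and $\Omega(m\,\alpha(N,M/N))$ expected work.

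Finally, the recurrence and $A_2(j)=2j+3$ give $A_{k+1}(j)\ge A_k(2j+1)\ge2A_k(j)$ for $k\ge3$. Changing $n$ or $d+1$ by a constant factor thus changes $\alpha(n,d)$ by $O(1)$, so $\alpha(N,M/N)\ge\alpha(n,d)-O(1)$. ∎

## 5 Variants

*One-try splitting* executes lines 4–6 once per iteration. Lemma 2.1 and (1) are unaffected. Lemma 2.2 still holds: line 7 may now leave $u$ unchanged, but by (1) not twice in a row within a Find. Section 3 therefore applies as well. Only Lemma 4.1 can fail, since the process whose CAS succeeds may have read $w$ before our operation began.

**Theorem 5.1** (Jayanti and Tarjan). *Under $(*)$, the expected work with one-try splitting is*

$$O\left(m\left(\alpha\left(n,\frac m{np^2}\right)+\log\left(\frac{np^2}m+1\right)\right)\right).$$

*Proof.* Call a successful CAS$(u.parent,v,w)$ in line 6 *stale* if a crossing at $v$ occurs between the read of $w$ and the CAS. At most $p$ tries are in progress at any crossing, so at most $pC$ CASes are stale. Strengthen the definition of a quiet node by also requiring that no stale CAS change its pointer during the operation.

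Let $u,v$ be consecutive quiet nodes of a find sequence. As before, $v\in P(u)$. The proof of Lemma 4.2 needs only a node $w\in P(u)$ whose rank lies on the same side of every milestone of $v$ as the ranks in $P(v)$.

If $v$ entered the sequence by being returned in line 5, take $w=v$. Otherwise, by (1), some CAS$(u.parent,v,w)$ in line 6 succeeds during the operation, so $w\in P(u)$. This CAS is not stale, so there is no crossing at $v$ between the read of $w$ and the CAS. Nor is there one during the operation. These two intervals overlap, so $w$ has the required property.

Lemma 4.3 now holds with $(p+1)C$ in place of $C$. Take $d=m/(np^2)$ and $h=\lceil2\lg(\alpha\cdot(1+1/d))\rceil$. By (3), $\mathrm E[C]=O(m/p^2)$, and the bound follows. ∎

## 6 Remarks

The upper bounds use randomness and assumption $(*)$ only through Lemma 3.2. Any bound $\mathrm E[N_k]=O(n\gamma^k)$ with constant $\gamma<1$ would serve equally well. We have not removed the assumption; [JT21] discusses why this linking rule needs it and gives rules that do not. Nor does our argument decide whether one-try splitting satisfies the bound of Theorem 4.4.

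## References

[AW91] R. J. Anderson and H. Woll. Wait-free parallel algorithms for the union-find problem. *STOC*, 1991.

[BGK+] A. L. Buchsbaum, L. Georgiadis, H. Kaplan, A. Rogers, R. E. Tarjan, and J. R. Westbrook. Linear-time pointer-machine algorithms for path-evaluation problems on trees and graphs. arXiv:cs/0207061, Section 3.5.

[FS89] M. L. Fredman and M. E. Saks. The cell probe complexity of dynamic data structures. *STOC*, 345–354, 1989.

[GKLT14] A. Goel, S. Khanna, D. H. Larkin, and R. E. Tarjan. Disjoint set union with randomized linking. *SODA*, 2014.

[HLNP23] Z. Huang, C. Lambert, Z. Nie, and R. Peng. Simpler analyses of union-find. arXiv:2308.09021, 2023.

[JT16] S. V. Jayanti and R. E. Tarjan. A randomized concurrent algorithm for disjoint set union. arXiv:1612.01514, 2016. Preliminary version in *PODC*, 2016.

[JT21] S. V. Jayanti and R. E. Tarjan. Concurrent disjoint set union. *Distributed Computing* 34, 2021. arXiv:2003.01203.

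[JTB19] S. Jayanti, R. E. Tarjan, and E. Boix-Adserà. Randomized concurrent set union and generalized wake-up. *PODC*, 2019.

[Rén62] A. Rényi. Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand* 8, 1962.

[Tar75] R. E. Tarjan. Efficiency of a good but not linear set union algorithm. *J. ACM* 22(2):215–225, 1975.

[TvL84] R. E. Tarjan and J. van Leeuwen. Worst-case analysis of set union algorithms. *J. ACM* 31(2):245–281, 1984.
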